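# The Price of Irreversible Pruning in the Half-Space Stochastic Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The second stage of the Half-Space Stochastic Projected Gradient (HSPG) method never revives a group that it has set to zero. Its known guarantee assumes conditions under which no group is pruned by mistake. We ask how much such mistakes can cost when those conditions are dropped. For the Lasso in $n$ variables, with Hessian spectrum in $[\mu,L]$, step size $\alpha$ and sub-Gaussian gradient noise of total variance proxy $\sigma^2$, the worst-case loss after $T$ steps is

$$\min\{n,T\}^{\gamma+o(1)}\,\alpha\sigma^2,\qquad \gamma=\frac1\pi\arcsin\frac{L-\mu}{L+\mu-\alpha\mu L}<\frac12,$$

when $n$ and $T$ are polynomially related. The upper bound holds from any starting point, without a minimum signal strength, strict complementarity or growing mini-batches. The lower bound holds for every group size, even when the method starts at the exact minimizer.

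## 1 Introduction

Many methods for feature selection and model compression delete variables during training and never restore them. This produces exact zeros and makes later iterations cheaper. It also changes the effect of gradient noise. Ordinary stochastic gradient descent forgets a random fluctuation, but a fluctuation that triggers a deletion is kept forever. Many small errors may then accumulate, as in a ratchet.

The HSPG method of Chen et al. (2020b) is irreversible by design. It runs the proximal stochastic gradient method (Prox-SG), switches to a Half-Space Step, and deliberately never switches back. We ask: *how far can the Half-Space Step climb from the point where it starts?*

**Problem Setting.** We consider

$$\min_{x\in\mathbb R^n}\ \Psi(x)=f(x)+\lambda\sum_{g\in\mathcal G}\|[x]_g\|,\tag{1}$$

where $\lambda>0$, $\mathcal G$ partitions the coordinates, and $f$ is quadratic with Hessian $H$. We assume $\mu I\preceq H\preceq LI$ with $0<\mu<L$, and write $\kappa=L/\mu$. The minimizer is $x^*$. We call (1) the *Lasso* when all groups are singletons. At iteration $k$ the method observes $\nabla f(x_k)+\xi_k$.

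**Literature Review.** The closest results are Theorem 1 of Chen et al. (2020b) and Theorem 2 of Chen et al. (2020a), which treats the earlier orthant method for $\ell_1$-regularization. Both require a starting error that is small relative to the smallest nonzero group of $x^*$, together with decaying steps and growing mini-batches. With high probability, these conditions exclude false pruning altogether. HSPG later became the optimizer of the Only-Train-Once framework (Chen et al., 2021), and Dai et al. (2023a) gave a variant that switches adaptively between the two steps.

Support identification is known under nondegeneracy for dual averaging, variance-reduced methods and normal-map methods (Lee & Wright, 2012; Poon et al., 2018; Dai et al., 2023b; Qiu et al., 2023). Fadili et al. (2018) treat degenerate problems. These methods allow a zero variable to return, so our question does not arise for them. To our knowledge, the accumulated cost of false pruning in HSPG has not been studied. Summing a one-step descent inequality only gives a bound linear in $T$.

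Our proofs borrow several tools. Feischl (2020) related sequences of nested linear solves to the growth of block LU factors. We estimate such a factor by a Phragmén–Lindelöf argument of the kind used by Gohberg & Krein (1969), and claim no novelty for this matrix estimate. The hard instance uses the Wiener–Hopf factorization of a Toeplitz symbol with jumps (Böttcher & Silbermann, 2006) and a variant of Sonin's monotonicity argument (Szegő, 1975, §7.31).

**Our Contributions.**

- *A guarantee without margins:* On the Lasso, the Half-Space Step raises the objective by at most $\min\{n,1+\alpha\mu T\}^\gamma\alpha\sigma^2$, up to logarithms. This holds however many variables are pruned by mistake.
- *A matching lower bound:* We construct finite sums on which the unmodified step attains the exponent $\gamma$. On the same instances, the error of Prox-SG is independent of the dimension. The separation occurs for every $\kappa>1$ and every group size.

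## 2 The HSPG Method

Throughout, the parameters satisfy

$$\epsilon\in[0,1),\qquad 0<\alpha L\le\min\{1,\tfrac32(1-\epsilon)\}.\tag{2}$$

**Initialization Stage.** This stage runs Prox-SG. Suppose the noise is conditionally centered with second moment at most $\sigma^2$. Since the proximal map is nonexpansive,

$$\mathbb E\|x_k-x^*\|^2\le(1-\alpha\mu)^{2k}\|x_0-x^*\|^2+\alpha\sigma^2/\mu.\tag{3}$$

This bound is our benchmark.

**Group-Sparsity Stage.** We restart the counter, so that $x_0$ denotes the point at the switch. Zero groups stay zero. For each nonzero group, the Half-Space Step computes

$$[\tilde x_{k+1}]_g=[x_k]_g-\alpha\Big([\nabla f(x_k)+\xi_k]_g+\lambda\frac{[x_k]_g}{\|[x_k]_g\|}\Big).$$

It sets $[x_{k+1}]_g=0$ if $[\tilde x_{k+1}]_g^\top[x_k]_g<\epsilon\|[x_k]_g\|^2$, and $[x_{k+1}]_g=[\tilde x_{k+1}]_g$ otherwise.

For the Lasso, the loss is controlled by the noise that each coordinate carries when it is pruned. Let $P_S$ be the projection onto the coordinates in $S$, and put $M_S=P_S(I-\alpha H)P_S$. Let $S_k$ be the support of $x_k$ and $P_k=P_{S_k}$. Define the *noise response* by

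$$u_0=0,\qquad u_{k+1}=M_{S_k}u_k-\alpha P_k\xi_k.\tag{4}$$

Fix $T\ge1$. For $i\in S_0$, let $t_i$ be the smaller of $T$ and the first time $k$ with $[x_k]_i=0$. Put $U_i=|[u_{t_i-1}]_i|+|[u_{t_i}]_i|$.

**Lemma 1.** *For the Lasso and every noise sequence,*

$$\Psi(x_T)\le\Psi(x_0)+C\sum_{i\in S_0}\Big(L+\frac1{\alpha t_i}\Big)U_i^2,$$

*where $C$ depends only on $\epsilon$.*

**Intuition for the Exponent.** If $H$ is diagonal, each coordinate locks in only its own noise, and the total is about $\alpha\sigma^2$. In general, deleting one coordinate redirects noise into the others. The response at frequency $z$, with $|z|=1$, is found by inverting a principal submatrix of $(z-1)I+\alpha H$. For a positive definite matrix, nested solves satisfy a Pythagorean identity, and nothing accumulates. For non-real $z$, the eigenvalues spread over an angle and the identity fails. The largest possible angle is $\pi\gamma$.

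## 3 Convergence Analysis

**Assumption 1.** *There is a fixed matrix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le\sigma^2$ such that*

$$\mathbb E[\exp(v^\top\xi_k)\mid\mathcal F_k]\le\exp(v^\top\Sigma v/2)\quad\text{for all }v\text{ and }k,$$

*where $\mathcal F_k$ is the history before $\xi_k$ is drawn.*

**Notations:** We write

$$\gamma=\frac1\pi\arcsin\frac{L-\mu}{L+\mu-\alpha\mu L}\in(0,\tfrac12).$$

As $\alpha\to0$, this tends to $\frac1\pi\arcsin\frac{\kappa-1}{\kappa+1}$. The limit equals $1/6$ for $\kappa=3$ and approaches $1/2$ as $\kappa\to\infty$.

**Theorem 1.** *Consider the Lasso under Assumption 1. Let $x_0\in\mathbb R^n$, $T\ge1$, $\tau\in(0,1)$ and $\Lambda=\log(8nT/\tau)$. With probability at least $1-\tau$,*

$$\Psi(x_T)\le\Psi(x_0)+C\Lambda^5\min\{n,\,1+\alpha\mu T\}^{\gamma}\,\alpha\sigma^2,$$

*where $C$ depends only on $\kappa$ and $\epsilon$.*

**Remark:** The error term involves neither $\lambda$ nor $x^*$. Since $\Psi(x_0)$ has coefficient one, the bound combines with any objective guarantee for the Initialization Stage. It also adds up over the phases of a piecewise constant step size. A second stage of length $O(1/(\alpha\mu))$ costs only $\alpha\sigma^2$ times logarithms.

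The next theorem shows that the exponent cannot be reduced.

**Theorem 2.** *Fix $\mu,L,\alpha,\epsilon$ as above, $\lambda,\sigma>0$, a group size $d\ge1$, and $\gamma'<\gamma$. For every sufficiently large $m$, there is a finite-sum instance of (1) with $m$ groups of size $d$ and the following properties. Sampling one summand uniformly at each step satisfies Assumption 1. Starting from $x_0=x^*$, with probability at least $1-1/m$,*

$$\Psi(x_T)-\Psi(x^*)\ \ge\ \frac\mu2\|x_T-x^*\|^2\ \ge\ m^{\gamma'}\alpha\sigma^2\qquad\text{for all }T\ge m.$$

**Remark:** Take $d=1$ and $m=\min\{n,T\}$, and pad with decoupled noiseless coordinates. Theorems 1 and 2 then give the formula in the abstract. On these instances, the squared error of HSPG exceeds the Prox-SG bound (3) by a factor $m^{\gamma-o(1)}$. A better Initialization Stage cannot remove this loss, since the run already starts at $x^*$.

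**Remark:** A bound on $\|\xi_k\|$ cannot replace Assumption 1. Take $H=LI$, $\alpha=1/L$, $\epsilon=0$ and $[x^*]_i=\alpha\sigma/2$ for all $i$. Let $\xi_k=\pm\sigma e_i$ with a uniformly random sign and index. Every coordinate is eventually pruned, and the loss is $n\alpha\sigma^2/8$.

## 4 Conclusions and Future Work

Irreversible pruning on the Lasso has a polynomial worst-case price, with an exponent determined by the spectral interval and the step size. For larger groups we have proved only the lower bound. The regularizer is then curved away from zero, and the sharp exponent remains open, as it does for non-quadratic losses. The hard instances are asymptotic and depend on the step size, so the price on typical data is a separate question.

## Appendix A. Proof of Lemma 1

We construct a perturbed gradient descent path from $x_0$ to $x_T$.

Flip signs so that $x_0\ge0$. Then every $x_k\ge0$, and $\Psi(x_k)=q(x_k)$ for the quadratic $q(x)=f(x)+\lambda\mathbf 1^\top x$. Put $\bar x_k=x_k-P_ku_k$ and $g_k=\nabla q(\bar x_k)$. By (4),

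$$[\tilde x_{k+1}]_i=[\bar x_k-\alpha g_k+u_{k+1}]_i\qquad(i\in S_k).$$

Hence $[\bar x_{k+1}]_i=[\bar x_k-\alpha g_k]_i$ for $k<t_i-1$.

At $k=t_i-1$, we have $[x_{k+1}-x_k]_i=\theta_i[\tilde x_{k+1}-x_k]_i$ for some $0<\theta_i\le1/(1-\epsilon)$. Indeed, $\theta_i=1$ if there is no projection, and $\theta_i=[x_k]_i/[x_k-\tilde x_{k+1}]_i$ otherwise. Thus

$$[x_T]_i=[\bar x_k]_i-\alpha\theta_i[g_k]_i+\beta_i,\qquad \beta_i=(1-\theta_i)[u_k]_i+\theta_i[u_{k+1}]_i,$$

and $|\beta_i|\le U_i/(1-\epsilon)$.

Let $D_k$ be diagonal, with $i$th entry $1$ for $k<t_i-1$, $\theta_i$ for $k=t_i-1$, and $0$ afterwards or if $i\notin S_0$. We spread $\beta_i$ over the last $w_i=\min\{t_i,\lceil1/(\alpha L)\rceil+1\}$ steps of coordinate $i$. Set

$$[\pi_k]_i=\frac{\beta_i}{w_i-1+\theta_i}\quad\text{for }t_i-w_i\le k<t_i,$$

and $[\pi_k]_i=0$ otherwise. Then $\sum_k[D_k\pi_k]_i=\beta_i$ and $|[\pi_k]_i|\le CU_i/w_i$. The last bound also holds when $w_i=1$, since then $t_i=1$ and $\beta_i=\theta_i[u_1]_i$.

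Define $y_0=x_0$ and $y_{k+1}=y_k-\alpha D_kh_k$, where $h_k=g_k-\pi_k/\alpha$. By construction $y_T=x_T$. For $k<T$, the entry $[y_k-\bar x_k]_i$ vanishes unless $t_i-w_i<k<t_i$, and its modulus is at most $CU_i$. The gradient error

$$\rho_k=h_k-\nabla q(y_k)=H(\bar x_k-y_k)-\pi_k/\alpha$$

therefore satisfies

$$\alpha\sum_{k<T}\|\rho_k\|^2\le C\sum_i\Big(\alpha L^2w_i+\frac1{\alpha w_i}\Big)U_i^2\le C\sum_i\Big(L+\frac1{\alpha t_i}\Big)U_i^2.$$

By (2), $\alpha LD_k\preceq\frac32I$. Smoothness of $q$ gives

$$q(y_{k+1})-q(y_k)\le\alpha\rho_k^\top D_kh_k-\frac\alpha4h_k^\top D_kh_k\le\frac{\alpha\|\rho_k\|^2}{1-\epsilon}.$$

Summing over $k<T$ proves the lemma. ∎

## Appendix B. Proof of Theorem 1

### B.1 The Angle

Put $a_1=1-\alpha L$ and $a_2=1-\alpha\mu$, so that $0\le a_1<a_2<1$. For $|z|=1$ define, with the principal logarithm,

$$\delta(z)=\frac1{2\pi i}\log\frac{z-a_2}{z-a_1}.$$

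Then $2\pi|\operatorname{Re}\delta(z)|$ is the angle subtended at $z$ by $[a_1,a_2]$.

**Lemma 2.** *On the unit circle, $|\operatorname{Re}\delta|\le\gamma/2$. There are a non-real point $z_*$ on the circle and $c>0$ such that $\operatorname{Re}\delta(z_*)=\gamma/2$, $\operatorname{Im}\delta(z_*)>0$, and*

$$\operatorname{Re}\delta(z)\le\gamma/2-c|z-z_*|^2.$$

*Proof.* Expanding $(z-a_2)(\bar z-a_1)$ at $z=e^{i\nu}$ gives

$$2\pi\operatorname{Re}\delta=\arctan\frac{(a_2-a_1)\sin\nu}{1+a_1a_2-(a_1+a_2)\cos\nu}.$$

This odd function has a unique, nondegenerate maximum. It lies at $\cos\nu_*=(a_1+a_2)/(1+a_1a_2)$ with $\sin\nu_*>0$. The sine of the maximal value is $(a_2-a_1)/(1-a_1a_2)=\sin\pi\gamma$. Finally, $\cos\nu_*>(a_1+a_2)/2$. Hence $|z_*-a_2|<|z_*-a_1|$, which gives $\operatorname{Im}\delta(z_*)>0$. ∎

### B.2 A Fixed Pruning Order

Let $R_1\supseteq\dots\supseteq R_{m+1}$ be coordinate sets and $Q_j=P_{R_j\setminus R_{j+1}}$. We write $A_R^{-1}$ for the inverse of the principal submatrix of $A$ on $R$, padded with zeros.

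**Lemma 3.** *Suppose $(A+A^*)/2\succeq I$, $\|A\|\le M$, and $|\arg v^*Av|\le\pi\gamma/2$ for all $v\ne0$. Then $X=\sum_{j\le m}Q_jA_{R_j}^{-1}$ satisfies*

$$\|X\|^2\le C(M)\,m^\gamma\log^2(2m).$$

*Proof.* We may restrict to $R_1$ and take $R_{m+1}=\emptyset$. For $l\ge j$ we have $Q_jXAQ_l=Q_jQ_l$. Thus $XA$ is block lower triangular with identity diagonal blocks. Since $X^*$ is also block lower triangular, so is $F=XAX^*$.

Each $\|A_{R_j}^{-1}\|\le1$. Hence the diagonal blocks of $F$ have norm at most one, and $\|F\|\le Mm$. The numerical range of $F$ lies in the sector $|\arg z|\le\beta:=\pi\gamma/2$. Moreover, $\|X^*v\|^2\le|v^*Fv|$.

Fix a unit vector $v$. The function

$$\phi(z)=z\,v^*(zI-F)^{-1}v=1+\frac{v^*Fv}{z}+\cdots$$

is analytic for $|z|>1$. On $|z|=2$, the finite Neumann series in the strictly triangular part of $F$ gives $|\phi|\le(Mm+2)^m$. Let $\eta=1/\log(20m)$. For $|\arg z|\ge\beta+\eta$, the numerical range bound gives $|\phi|\le1/\sin\eta$.

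Put $p=\pi/(2\beta+4\eta)\ge1$ and $B=m\log(Mm+2)/\sin\eta$. In the region $|z|\ge2$, $|\arg z|\le\beta+\eta$, we have

$$\operatorname{Re}(2/z)^p\ge|2/z|^p\sin(p\eta)\ge|2/z|^p\sin\eta.$$

So $\phi(z)\exp(-B(2/z)^p)$ has modulus at most $1/\sin\eta$ on the boundary of this region and at infinity, and hence throughout it. It follows that $|\phi|\le e/\sin\eta$ on the whole circle $|z|=2B^{1/p}$. Cauchy's estimate yields

$$|v^*Fv|\le\frac{2e\,B^{\gamma+4\eta/\pi}}{\sin\eta}\le C(M)\,m^\gamma\log^2(2m),$$

where we used $B\le C(M)\,m\log^2(2m)$ and $\gamma\le1/2$. ∎

In the rest of this appendix, $C$ depends only on $\kappa$ and $\epsilon$. For $i\in S$, define

$$V_{S,i}=\alpha^2\sum_{t\ge0}\|\Sigma^{1/2}M_S^te_i\|^2.$$

Since $\|M_S\|\le1-\alpha\mu$, we have $\sum_{i\in S}V_{S,i}\le\alpha\sigma^2/\mu$.

**Lemma 4.** *For every chain $R_1\supseteq\dots\supseteq R_{m+1}$,*

$$\sum_{j\le m}\ \sum_{i\in R_j\setminus R_{j+1}}V_{R_j,i}\le C\,m^\gamma\log^2(2m)\,\frac{\alpha\sigma^2}\mu.$$

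*Proof.* Let $A(z)=(z-1)I+\alpha H$. By Parseval's identity, the left side is the mean over $|z|=1$ of

$$\alpha^2\Big\|\sum_jQ_jA(z)_{R_j}^{-1}\Sigma^{1/2}\Big\|_F^2.$$

Put $r(z)=\operatorname{dist}(z,[a_1,a_2])\ge\alpha\mu$. The matrix $A(z)$ is normal. Its eigenvalues have moduli in $[r(z),\kappa r(z)]$ and, by Lemma 2, lie within an angle $\pi\gamma<\pi/2$. So Lemma 3 applies to a unimodular multiple of $\sqrt2A(z)/r(z)$, with $M=\sqrt2\kappa$.

The displayed quantity is therefore at most $C\alpha^2\sigma^2m^\gamma\log^2(2m)/r(z)^2$. Finally, $r(z)\ge|z-a_2|/\kappa$, and the mean of $|z-a_2|^{-2}$ is $1/(1-a_2^2)\le1/(\alpha\mu)$. ∎

### B.3 The Random Pruning Order

The actual order depends on the noise. We handle this by comparing $u_k$ with responses whose support is frozen at an earlier time. For $s<T$, let

$$u_s^s=0,\qquad u_{k+1}^s=M_{S_s}u_k^s-\alpha P_s\xi_k\quad(k\ge s).$$

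Given $\mathcal F_s$, the entry $[u_k^s]_i$ is sub-Gaussian with variance proxy $V_{S_s,i}$. By a union bound, with probability at least $1-\tau$,

$$[u_k^s]_i^2\le4\Lambda V_{S_s,i},\qquad\Big(\sum_{r<k}[\xi_r]_i\Big)^2\le4\Lambda k\Sigma_{ii}\tag{5}$$

for all $s<k\le T$ and $i\in S_s$. We work on this event.

**Comparison.** Fix $s$. Put $d_s=u_s$, and $d_k=u_k-P_{k-1}u_k^s$ for $k>s$. Then

$$d_{k+1}=M_{S_k}d_k+\alpha P_kH(P_s-P_k)u_k^s,\tag{6}$$

so that

$$\|d_k\|\le(1-\alpha\mu)^{k-s}\|u_s\|+\kappa\max_{s\le r<k}\|(P_s-P_r)u_r^s\|.\tag{7}$$

Taking $s=0$ and using (5) gives $\bar u^2:=\max_{k\le T}\|u_k\|^2\le C\Lambda\alpha\sigma^2/\mu$.

**One window.** Let $w=\lceil\Lambda/(\alpha\mu)\rceil$. For $j\ge-1$, put

$$G_j=\{i\in S_0:jw<t_i\le(j+1)w\},\qquad R_j=\bigcup_{l\ge j}G_l.$$

Fix $j\ge0$ with $jw<T$, and take $s=\max\{j-1,0\}\,w$. Then $S_s=R_{j-1}$. Define

$$B_j^2=4\Lambda\sum_{i\in R_{j-1}\setminus R_{j+1}}V_{R_{j-1},i}.$$

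Every coordinate pruned between times $s$ and $\min\{(j+1)w,T\}$ belongs to $R_{j-1}\setminus R_{j+1}$. For $jw\le k\le\min\{(j+1)w,T\}$, inequalities (5) and (7) therefore give

$$\|d_k\|\le e^{-\Lambda}\bar u+\kappa B_j.$$

For $j=0$ this uses $u_0=0$. Within the same window, (6) gives $\|P_k(d_{k+1}-d_k)\|\le\alpha L(\|d_k\|+B_j)$.

For $i\in G_j$ and $jw\le k\le t_i$, we have

$$[u_k]_i=[u_k^s]_i+[d_{jw}]_i+\sum_{r=jw}^{k-1}[P_r(d_{r+1}-d_r)]_i.$$

Take absolute values and extend the sum to the whole window. Minkowski's inequality and $\alpha Lw\le C\Lambda$ yield

$$\sum_{i\in G_j}U_i^2\le C\Lambda^2\big(e^{-2\Lambda}\bar u^2+B_j^2\big).$$

**All windows.** Split the indices $j$ by parity. This gives two chains, each with at most $m=\min\{n,1+\alpha\mu T\}$ nonempty differences. Lemma 4 holds for every chain, so $\sum_jB_j^2\le C\Lambda^3m^\gamma\alpha\sigma^2/\mu$. Since $Te^{-2\Lambda}\le1$,

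$$L\sum_iU_i^2\le C\Lambda^5m^\gamma\alpha\sigma^2.\tag{8}$$

**Early times.** It remains to bound the terms of Lemma 1 with $t_i\le1/(\alpha L)$. For $k\le t_i$, (4) gives

$$[u_k]_i=-\alpha\sum_{r<k}[\xi_r+HP_ru_r]_i.$$

By (5) and Cauchy–Schwarz,

$$\sum_{i:\,t_i\le1/(\alpha L)}\frac{U_i^2}{\alpha t_i}\le C(\Lambda\alpha\sigma^2+L\bar u^2)\le C\Lambda\alpha\sigma^2.$$

Together with (8) and Lemma 1, this proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

We arrange the coordinates along a half-line and spread weak noise over about $N$ of them. A Toeplitz Hessian amplifies this noise by about $N^{\gamma/2}$ near the first surviving coordinate. A small nearest-neighbor coupling ensures that only this coordinate can be pruned. Once it is pruned, the same configuration reappears one position further along.

Fix a small $\eta>0$, and put $\mu'=\mu+4\eta$ and $L'=L-4\eta$. In this appendix, $a_1,a_2,\delta,z_*$ and $\gamma_\eta$ are the quantities of Lemma 2 for $(\mu',L')$. The symbol $o(\cdot)$ refers to $N\to\infty$ with $\eta$ fixed. Set

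$$\ell=\log N,\quad\theta=e^{-\sqrt\ell},\quad\rho=1-\frac1N,\quad\zeta=\rho e^{-i\theta},\quad J=\lfloor\theta N\rfloor,\quad W=\Big\lceil\frac{3\ell}{\alpha\mu}\Big\rceil.$$

On square-summable sequences indexed by $r\ge0$, let $\Pi$ be the real symmetric Toeplitz operator whose symbol is the indicator of $[-\theta,\theta]$. Let

$$(\Gamma v)_r=v_{r-1}+v_{r+1}-2v_r\cos\theta,\qquad v_{-1}=0.$$

Define

$$H^0=\mu'I+(L'-\mu')\Pi,\qquad H^\infty=H^0+\eta\Gamma,\qquad b=(\zeta^r)_{r\ge0}.$$

Since $0\preceq\Pi\preceq I$ and $\|\Gamma\|\le4$, we have $\mu I\preceq H^\infty\preceq LI$. Also $\|b\|^2\le N$.

### C.1 Amplification at the Boundary

Let $K(t)=(I-\alpha H^0)^tb$ for $t\ge0$, and $K(t)=0$ for $t<0$. Write $K_r(t)$ for its entries and put $A=\sum_t|K_0(t)|$. Sums over $t$ in the next lemma range over $\mathbb Z$.

**Lemma 5.**

(a) *$A\ge N^{\gamma_\eta/2-o(1)}$.*

(b) *$\sum_t|K_0(t+1)-z_*K_0(t)|=o(A)$.*

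(c) *There is a set $\mathcal T\subseteq\{0,\dots,W-1\}$ of size $o(\ell)$ with $\sum_{t\notin\mathcal T}|K_0(t)|=o(A)$.*

(d) *$\sum_t\|\Gamma K(t)+K_0(t)e_0\|=o(A)$.*

(e) *There are numbers $v_r$ with $|v_r|\le1$ and $\max_{r\le J}\sum_t|K_r(t)-v_rK_0(t)|=o(A)$.*

*Proof.* Constants in this proof may depend on all fixed parameters, including $\eta$. For a sequence $F$, write $\hat F(z)=\sum_tF(t)z^{-t-1}$ on $|z|=1$. The sequences in (b), (d) and (e) vanish for $t<-1$ and are bounded by $C\sqrt N(1-\alpha\mu)^t$. For any such sequence, splitting at $t=W$ and using Cauchy–Schwarz and Parseval gives

$$\sum_t\|F(t)\|\le C\sqrt\ell\,\|\hat F\|_{L^2}+o(1).\tag{9}$$

*Factorization.* We have $\hat K(z)=((z-1)I+\alpha H^0)^{-1}b$. The Toeplitz operator being inverted has symbol $z-a_1$ on $[-\theta,\theta]$ and $z-a_2$ elsewhere. Expanding its logarithm in a Fourier series shows that this symbol equals $G/(\varphi(w)\varphi(1/w))$ on $|w|=1$, where

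$$\varphi(w)=\Big(\frac{1-e^{-i\theta}w}{1-e^{i\theta}w}\Big)^{\delta(z)},\qquad G=(z-a_2)e^{-2i\theta\delta(z)}.$$

Both $\varphi$ and $1/\varphi$ have square-summable Taylor coefficients, because $|\operatorname{Re}\delta|<1/4$. Hence

$$\mathcal K(w):=\sum_r\hat K_r(z)w^r=\frac{\varphi(\zeta)\varphi(w)}{G\,(1-\zeta w)}.\tag{10}$$

Indeed, multiplying the right side by the symbol gives $\varphi(\zeta)/(\varphi(1/w)(1-\zeta w))$. Its coefficient of $w^r$ is $\zeta^r$ for every $r\ge0$.

*Parts (a) and (b).* By (10),

$$\hat K_0=G^{-1}\exp\big(\delta(z)\log(N(1-\rho e^{-2i\theta}))\big).$$

The logarithm has real part $\ell'=(1+o(1))\ell$ and bounded imaginary part. Thus $|\hat K_0(z)|\asymp e^{\ell'\operatorname{Re}\delta(z)}$. Since $A\ge|\hat K_0(z_*)|$, part (a) follows. Lemma 2 also gives

$$|\hat K_0(z)|\le CAe^{-c\ell|z-z_*|^2},\qquad\|(z-z_*)\hat K_0\|_{L^2}\le CA\ell^{-3/4}.\tag{11}$$

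Now (9) proves (b).

*Part (c).* Write $z=e^{i\nu}$. The derivative $d\delta/d\nu$ is purely imaginary at $z_*$, since $\operatorname{Re}\delta$ is maximal there. So for some real $t_0$,

$$\Big|\frac{d\hat K_0}{d\nu}+i(t_0+1)\hat K_0\Big|\le C(1+\ell|z-z_*|)\,|\hat K_0|.$$

By (11) and Parseval, $\sum_t(t-t_0)^2|K_0(t)|^2\le CA^2\ell^{1/2}$. By Cauchy–Schwarz, the terms with $|t-t_0|>\ell^{3/4}$ contribute at most $CA\ell^{-1/8}$ to $A$. Those with $t\ge W$ contribute $o(1)$.

*Part (d).* The generating function of $\Gamma\hat K+\hat K_0e_0$, multiplied by $w$, is

$$(1-e^{i\theta}w)(1-e^{-i\theta}w)\mathcal K(w)-(1-w)\hat K_0.$$

By (10), $(1-e^{-i\theta}w)\mathcal K=\hat K_0\varphi-e^{-i\theta}w\mathcal K/N$. Hence

$$\|\Gamma\hat K+\hat K_0e_0\|\le|\hat K_0|\big(2\|\varphi-1\|_{L^2}+\theta\big)+CN^{-1/2}.$$

For $2\theta\le|y|\le\pi$ we have $|\varphi(e^{iy})-1|\le C\theta/|y|$. For $|y|\le2\theta$ we have $|\varphi(e^{iy})|\le C\sum_\pm(\theta/|y\pm\theta|)^{1/4}$. So $\|\varphi-1\|_{L^2}\le C\sqrt\theta$, and (9) proves (d).

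*Part (e): the profile.* Put $q=e^{2i\theta}$. By (10), $\hat K_r=\hat K_0e^{-ir\theta}p_r$, where

$$\sum_rp_rw^r=\frac{(1-w)^\delta(1-qw)^{-\delta}}{1-\rho w}.$$

First consider the arc on which $\operatorname{Re}\delta(z)\ge\gamma_\eta/4$. Let $p_r^1$ be the coefficients obtained by replacing $\rho$ with $1$. Euler's beta integral gives

$$p_r^1=\frac{\sin\pi\delta}\pi\int_0^1x^{\delta-1}(1-x)^{-\delta}(1-x+qx)^r\,dx.$$

Deform the path to $x=(e^{2i\theta y}-1)/(q-1)$ with $0\le y\le1$. Each of $x/y$, $(1-x)/(1-y)$ and $dx/dy$ equals $1+O(\theta)$. Therefore, uniformly in $r$,

$$p_r^1=\Phi_\delta(2r\theta)+O(\theta),\qquad\Phi_\delta(s)=\frac{\sin\pi\delta}\pi\int_0^1y^{\delta-1}(1-y)^{-\delta}e^{isy}\,dy.$$

On compact subsets of $0<\operatorname{Re}\delta<1$, both $\Phi_\delta(s)$ and $\partial_\delta\Phi_\delta(s)$ are bounded uniformly in real $s$. For $r\le J$, it follows that

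$$p_r=p_r^1-\frac1N\sum_{l=1}^r\rho^{l-1}p_{r-l}^1=p_r^1+O(\theta).$$

Set $v_r=e^{-ir\theta}\Phi_{\delta(z_*)}(2r\theta)$. On the arc we obtain

$$|\hat K_r-v_r\hat K_0|\le C(|z-z_*|+\theta)\,|\hat K_0|.$$

Off the arc, put $a=\operatorname{Re}\delta<\gamma_\eta/4$. Cauchy's formula on $|w|=\rho$ gives, for $r\le J$,

$$|p_r|\le C\oint|1-w|^{a-1}|1-qw|^{-a}\,|dw|\le C\ell N^{\max\{-a,0\}}.$$

Here we used Hölder's inequality when $a\ge0$, and $|1-w|\ge1/N$ when $a<0$. Thus $|\hat K_r|\le N^{\gamma_\eta/4+o(1)}$ off the arc, including for $r=0$. Now (a), (9) and (11) give the estimate in (e).

*Part (e): the bound $|v_r|\le1$.* Write $\delta(z_*)=a+i\beta$, where $0<a<1$ and $\beta>0$. The function $\Phi(s)=\Phi_{\delta(z_*)}(s)={}_1F_1(a+i\beta;1;is)$ satisfies Kummer's equation

$$s\Phi''+(1-is)\Phi'-i(a+i\beta)\Phi=0,\qquad\Phi(0)=1.$$

Put $Z=\Phi'-ia\Phi$ and $Q=a(1-a)+\beta/s$. Then $Z'=(i(1-a)-1/s)Z-Q\Phi$, so for $s>0$,

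$$\Big(|\Phi|^2+\frac{|Z|^2}Q\Big)'=-\frac{|Z|^2}{Q^2}\Big(\frac{2a(1-a)}s+\frac\beta{s^2}\Big)\le0.$$

The differentiated quantity tends to $1$ as $s\downarrow0$. Hence $|\Phi(s)|\le1$ for all $s\ge0$. ∎

From now on, constants in $O(\cdot)$ are independent of both $\eta$ and $N$. We take $N$ large enough, given $\eta$, that every $o(1)$ term is at most $\eta^2$.

**Lemma 6.** *Let $M=I-\alpha H^\infty$ and $\chi=\alpha\eta/(z_*-a_2)$. Then*

$$\sum_{t\ge0}\|M^te_0-a_2^te_0\|=O(\eta),\qquad\sum_{t\ge0}\|M^tb-K(t)-\chi K_0(t)e_0\|=O(\eta^2A).$$

*Proof.* Since $\|\Pi e_0\|\le\sqrt\theta$, we have $\|(M-a_2I)e_0\|=O(\eta)$. The first bound follows from

$$M^t-a_2^tI=\sum_{r<t}a_2^{t-1-r}M^r(M-a_2I).$$

For the second bound, start from

$$M^tb=K(t)-\alpha\eta\sum_{r\ge0}M^r\Gamma K(t-1-r).$$

We make three replacements, measuring each error by its norm summed over $t$.

1. Replacing $\Gamma K$ with $-K_0e_0$ costs $o(A)$, by Lemma 5(d).
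2. Replacing $M^re_0$ with $a_2^re_0$ costs $O(\eta^2A)$, by the first bound.
3. Replacing $K_0(t-1-r)$ with $z_*^{-1-r}K_0(t)$ costs $\sum_r(r+1)a_2^r\cdot o(A)=o(A)$, by Lemma 5(b).

Finally, $\sum_ra_2^rz_*^{-1-r}=1/(z_*-a_2)$. ∎

### C.2 The Finite-Sum Instance

Let $\mathcal V$ be the real span of the vectors $(H^\infty)^tv$ with $0\le t\le W$ and

$$v\in\{e_0,\dots,e_{J-1},\operatorname{Re}b,\operatorname{Im}b\}.$$

Its dimension is at most $(J+2)(W+1)\le N$. Let $H$ be the compression of $H^\infty$ to $\mathcal V$, so that $\mu I\preceq H\preceq LI$. Choose an orthonormal basis of $\mathcal V$ that begins with $e_0,\dots,e_{J-1}$. We call these the *chain* coordinates and the others *auxiliary*.

Put $h=\eta/\mu'=\alpha\eta/(1-a_2)$. The ratio $|\chi|/h=(1-a_2)/|z_*-a_2|$ is continuous in $\eta$ and is less than one at $\eta=0$. So there is $c_0>0$, independent of small $\eta$, such that

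$$|\chi|\le(1-3c_0)h.\tag{12}$$

Choose the noise amplitude $s>0$ by

$$sA\,|z_*-\epsilon|=(1-\epsilon)(1-c_0h).\tag{13}$$

In particular, $s\le sA\le1$.

Set $[x^*]_0=1-h$ and $[x^*]_l=(-1)^l$ for $1\le l<J$. Set every auxiliary coordinate of $x^*$ equal to $N$. For each $N$th root of unity $\omega$, define

$$f_\omega(x)=\tfrac12(x-x^*)^\top H(x-x^*)-\lambda\operatorname{sign}(x^*)^\top x-\frac s\alpha\operatorname{Re}(\omega b)^\top x.$$

Let $f$ be the average of these functions. Then $x^*$ minimizes $f+\lambda\|\cdot\|_1$. At step $k$ we sample $\omega_k$ uniformly and independently. By Hoeffding's lemma, Assumption 1 holds with $\Sigma=(s/\alpha)^2\operatorname{Re}(bb^*)$. Lemma 5(a) gives

$$\operatorname{tr}\Sigma\le\frac N{(\alpha A)^2}\le N^{1-\gamma_\eta+o(1)}.\tag{14}$$

### C.3 The Pruning Front

Start from $x_0=x^*$ and write $\Delta_k=x_k-x^*$.

**Lemma 7.** *For small $\eta$ and large $N$, the following hold until all chain coordinates have been pruned.*

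(i) *For every noise sequence, the zero set of $x_k$ is $\{0,\dots,j_k-1\}$, with $j_{k+1}-j_k\in\{0,1\}$. Also $|[\Delta_k]_l|\le2$ for all $l<J$.*

(ii) *Given any history, another coordinate is pruned within $W+1$ steps with probability at least $p=N^{-o(1)}$.*

*Proof.* We prove (i) by induction. Assume it through time $k$, and let $j=j_k<J$. Let $P$ be the projection that removes the first $j$ coordinates. In the formulas below, $\Delta_{k+1}$ denotes the trial deviation $\tilde x_{k+1}-x^*$.

Surviving coordinates keep their signs. Hence, for $t\le k$,

$$P\Delta_{t+1}=P(I-\alpha H)P\Delta_t+sP\operatorname{Re}(\omega_tb)-\alpha PH(I-P)\Delta_t.$$

Unroll this recursion up to time $k'\in\{k,k+1\}$. Each forcing term has norm $O(\sqrt N)$, so $\|P\Delta_{k'}\|=O(\sqrt N)$. In particular, no auxiliary coordinate is pruned.

Terms with lag at least $W$ contribute $o(1)$ in total. In the remaining terms we may replace $H$ by $H^\infty$ exactly, by the definition of $\mathcal V$. After shifting indices by $j$, the operator $PH^\infty P$ becomes $H^\infty$ and the vector $Pb$ becomes $\zeta^jb$.

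For $t\ge k-W$, the induction hypothesis shows that $(I-P)\Delta_t$ differs from the alternating vector $(-(-1)^l)_{l<j}$ in at most $W+1$ entries, each by at most $3$. Its Fourier series is therefore $O(W)$ on $[-\theta,\theta]$. Thus $\|\Pi(I-P)\Delta_t\|=O(W\sqrt\theta)=o(1)$, and

$$PH^\infty(I-P)\Delta_t=\eta[\Delta_t]_{j-1}e_j+o(1)$$

in norm, with the convention $[\Delta_t]_{-1}=0$.

Define

$$Y_{k'}=s\zeta^j\sum_{0\le t<k'}\omega_{k'-1-t}K_0(t).$$

Then $|Y_{k'}|\le sA\le1$, and Lemma 5(b) gives $Y_{k+1}=z_*Y_k+o(1)$. Lemmas 5(e) and 6 now yield, uniformly in $k$, $j$ and the noise,

$$[\Delta_{k'}]_{j+r}=\operatorname{Re}(v_rY_{k'})+O(\eta^2)\qquad(1\le r<J-j),\tag{15}$$

$$[\Delta_{k'}]_j=\operatorname{Re}\big((1+\chi)Y_{k'}\big)-\alpha\eta\sum_{0\le t<\min\{k',W\}}a_2^t[\Delta_{k'-1-t}]_{j-1}+O(\eta^2).\tag{16}$$

These values have modulus at most $1+O(\eta)\le2$. Pruned coordinates have deviation at most one.

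A nonzero chain coordinate $l$ survives step $k$ if

$$m_l=(1-\epsilon)|[x^*]_l|+(-1)^l[\Delta_{k+1}-\epsilon\Delta_k]_l$$

is positive, and is pruned if $m_l$ is negative. For $l>j$, (13) and (15) give

$$m_l\ge(1-\epsilon)c_0h-O(\eta^2)>0.$$

So only coordinate $j$ can be pruned. This proves (i).

For (ii), suppose that $k\ge W$ and $j_t=j$ for $k-W\le t\le k$. If $j\ge1$, the middle term of (16) equals $-(-1)^jh+O(\eta^2)$. If $j=0$, that term vanishes but $|[x^*]_0|=1-h$. In both cases,

$$m_j=(1-\epsilon)(1-h)+(-1)^j\operatorname{Re}\big((1+\chi)(z_*-\epsilon)Y_k\big)+O(\eta^2).$$

For each $t\in\mathcal T$, require $\omega_{k-1-t}$ to lie within angle $\eta$ of the phase that minimizes its contribution to this expression. These phases depend only on $j$ and $t$. Given the history at time $k-W$, the requirement has probability at least $(\eta/4)^{|\mathcal T|}=N^{-o(1)}$.

On this event, Lemma 5(c), (12) and (13) give

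$$\frac{m_j}{1-\epsilon}\le1-h-\big(1-(1-3c_0)h\big)(1-c_0h)+O(\eta^2)=-2c_0h+O(\eta^2)<0.$$

Thus, on this event, coordinate $j$ is pruned at step $k$ unless it was pruned earlier. ∎

**Proof of Theorem 2.** By Lemma 7(ii), the wait for the next pruning exceeds $(W+1)\lceil3\ell/p\rceil=N^{o(1)}$ steps with probability at most $N^{-3}$. Hence, with probability at least $1-N^{-2}$, all $J$ chain coordinates are zero by time $N^{1+o(1)}$. They remain zero afterwards. From then on, by (14),

$$\|x_T-x^*\|^2\ge J-1=N^{1-o(1)}\ge N^{\gamma_\eta-o(1)}\operatorname{tr}\Sigma.$$

Since $\gamma_\eta\to\gamma$ as $\eta\to0$, we may fix $\eta<1/2$ small enough that Lemma 7 holds and $(1-\eta)\gamma_\eta>\gamma'$. Take $N=\lfloor m^{1-\eta}\rfloor$, and pad with decoupled noiseless coordinates to reach dimension $m$. For large $m$, the pruning time is at most $m$, the failure probability is at most $1/m$, and

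$$\frac\mu2\|x_T-x^*\|^2\ge m^{\gamma'}\alpha\operatorname{tr}\Sigma\qquad(T\ge m).$$

The parameter $\lambda$ cancels from the updates. Scaling $x^*$ and $s$ by a common positive factor therefore scales the whole trajectory, and we can arrange $\operatorname{tr}\Sigma=\sigma^2$.

For group size $d$, fix a unit vector $v\in\mathbb R^d$. Replace $H$ by $H\otimes I_d$, and tensor $x^*$ and the linear terms with $v$. The minimizer becomes $x^*\otimes v$ and the iterates become $x_k\otimes v$, so the same bound holds. Finally, the first inequality in the theorem is the strong convexity of $\Psi$. ∎
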